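# Aspirations, Habits and Cooperation in Large Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study satisficing play among any number of players, each of whom sees only her own payoffs. Aspirations are averages of past payoffs. A player tries an action near her habit with a probability that rises with disappointment, and adopts it only if her payoff was steady both before and during the trial. Actions lie in an interval, payoffs are smooth, the total effect of any one action is bounded, and dependence between players is mutual. For small steps, rare trembles and sufficiently accurate perception, we show that (i) if total payoff is concave, suitable parameters bring expected average payoff per head near the social optimum in a time that is linear in the number of neighbours and otherwise independent of population size; (ii) without concavity, long run play approaches a Gibbs distribution in total payoff; (iii) players who omit the test of steadiness follow private incentives alone; and (iv) cooperation emerges in polynomial time in the linear $n$-person Prisoners' Dilemma.

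## 1 Introduction

We study a group of satisficing players who face the same game repeatedly, knowing nothing about it beyond the payoffs they have received. Bendor, Mookherjee and Ray (1994), henceforth BMR, showed that two such players can sustain cooperation. A deviation disappoints the opponent, and her reaction undoes the gain.

BMR doubted that this could be true of a large group, for two reasons. After a defection everybody has to return to cooperation at once, and the odds against this grow exponentially with the size of the group. Moreover, one player among many has little effect on any other, and so provokes little reaction. They left the many-player case and the dynamics of aspirations for future work.

This paper shows that neither obstacle is inherent in satisficing. We keep aspirations, trembles, and search prompted by disappointment, and add two features. Each player has a *habit*, near which she searches and to which she returns when an experiment fails. She is also *careful*: she does not trust an experiment made while her payoff was fluctuating.

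The games we consider have one-dimensional actions, smooth payoffs, bounded influence and mutual dependence. With small steps, rare trembles and sufficiently accurate perception of payoffs, the rule has the following properties.

1. *Large groups cooperate quickly.* Suppose that the sum of payoffs is concave, and that each payoff depends on at most $\Delta$ actions. With parameters suited to $\Delta$ and $\delta$, expected average payoff per head is within $O(\delta)$ of the utilitarian optimum after $O(\Delta\delta^{-5})$ periods, from any initial habits and aspirations. The time is linear in the number of players if everyone affects everyone, and independent of it on a network of bounded degree. No symmetry or potential function is needed.

2. *Long run behaviour has a closed form.* Whether or not total payoff $W$ is concave, the distribution of play converges, as steps and trembles vanish, to the density proportional to $e^{\beta W}$. Here $\beta$ measures sensitivity to disappointment. Initial conditions do not matter, and for large $\beta$ the global optimum is selected.

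3. *A small change in behaviour separates cooperation from free riding.* If players adopt experiments without checking for steadiness, the same rule responds only to private gains.

Our rule differs from that of BMR, and we do not claim that their doubts were misplaced for theirs.

Section 2 explains the mechanism and discusses related work. Section 3 sets out the model, and Section 4 determines which experiments survive. Section 5 contains the general results, Section 6 gives examples, and Section 7 concludes.

## 2 Overview of the Model

We begin with an informal argument. Suppose that all players follow their habits and earn what they aspire to. Player $i$ trembles and changes her action slightly, which changes player $j$'s payoff by some amount $\pi_j$. If $\pi_j<0$, player $j$ is disappointed, and she tries something new with probability about $1-e^{-\beta|\pi_j|}$. Her search disturbs $i$'s payoff, so $i$ discards the experiment. The experiment therefore survives with probability about
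$$\exp\Big(-\beta\sum_j[-\pi_j]^+\Big),$$
where the sum includes $i$ herself.

Only losers react. But the gains from one experiment are the losses from its reversal. The survival probabilities of a move and its reversal thus stand in the ratio $\exp(\beta\sum_j\pi_j)$, and habits drift up the gradient of *total* payoff. Reactions to disappointment work like a Pigouvian tax, although nobody knows who has harmed her or whom she has harmed.

This answers both of BMR's objections. Undoing a harmful deviation requires no coincidence, since the other players have not given up their habits. And although each of $n$ opponents reacts with a probability of order $1/n$, one reaction is enough. The work of the proof is to control overlapping experiments, reactions to reactions, and aspirations that lag behind payoffs, uniformly in the size of the population.

We take the evolution of aspirations, and the dependence of search on the shortfall, from Karandikar, Mookherjee, Ray and Vega-Redondo (1998), who study $2\times2$ games. Later efficiency results for aspiration learning cover generic two-player games (Arieli and Babichenko 2012) and many-player coordination games (Chasparis, Arapostathis and Shamma 2013). Benchmark actions, and the use of interdependence to spread the effects of search, are familiar from Young (2009).

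The closest precedent is Marden, Young and Pao (2014), whose payoff-based rule selects the utilitarian optimum of any finite interdependent game. The idea that independent individual probabilities can multiply to a function of total payoff is theirs. Their result is asymptotic, and their rule searches over whole action profiles until everyone becomes content. Kiremitci, Donmez and Sayin (2025) obtain finite-time guarantees with a broadcast signal, but their exploration time grows with the number of profiles.

The survival probability displayed above is the factorized Metropolis filter of Michel, Kapfer and Krauth (2014). The Gibbs distribution recalls logit learning (Blume 1993), with total payoff in place of the potential. Fast procedures could presumably also be engineered by having players encode messages in their actions. Our point is that a stationary satisficing rule with a few periods of memory already does the job.

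## 3 The Model

There are $n\ge2$ players. Player $i$ chooses $a_i\in[0,1]$ and has a twice continuously differentiable payoff function $u_i:[0,1]^n\to[0,1]$. The players are the vertices of an undirected graph, which may be complete. The set $N_i$ consists of $i$ and her neighbours, and $u_i$ depends only on the actions of players in $N_i$. Put
$$\Delta=\max_i|N_i|,\qquad W=\sum_i u_i,\qquad W^*=\max W .$$
We write $\partial_i$ for $\partial/\partial a_i$ and $\|\cdot\|$ for the supremum norm.

**(A1: bounded influence)** *There is $L\ge1$ such that, for every $i$, $\sum_j\|\partial_iu_j\|\le L$ and $\sum_{j,l}\|\partial_l\partial_iu_j\|\le L$.*

**(A2: mutual dependence)** *If $j$ is a neighbour of $i$, then for every $a_{-j}\in(0,1)^{n-1}$ each level set of $u_i(\cdot,a_{-j})$ has Lebesgue measure zero.*

Under (A1), one player may have an effect of order $1/n$ on each of the others, or an effect of order one on a few. Strictly positive or strictly negative externalities between neighbours imply (A2).

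### 3.1 The Learning Rule

The parameters are a sensitivity $\beta\ge1$, an aspiration speed $h\in(0,1]$, a step size $\zeta\in(0,\frac12)$, a tremble probability $\epsilon\in(0,1)$ and a tolerance $\eta\ge0$.

At date $t$, player $i$ has a habit $b_i(t)\in[\zeta,1-\zeta]$, an aspiration $\alpha_i(t)\in[0,1]$ and an indicator $s_i(t)\in\{0,1\}$. She *searches* if $s_i(t)=1$, *retests* if $s_i(t)=0$ and $s_i(t-1)=1$, and *rests* otherwise. Her action is
$$a_i(t)=\begin{cases}b_i(t)+\zeta\xi_i(t)&\text{if she searches},\\ a_i(t-1)&\text{if she retests},\\ b_i(t)&\text{if she rests},\end{cases}\tag{1}$$
where $\xi_i(t)$ is uniform on $[-1,1]$. She perceives a payoff $v_i(t)=u_i(a(t))+z_i(t)$, where $z_i(t)$ is an error, and updates her aspiration by
$$\alpha_i(t+1)=(1-h)\alpha_i(t)+hv_i(t).\tag{2}$$

Her *disappointment* is $x_i(t)=[\alpha_i(t)-v_i(t)]^+$. Search can be caused by a tremble or by a reaction to disappointment. Formally, $s_i(t+1)=\max\{e_i(t+1),r_i(t+1)\}$, where the indicators $e_i$ and $r_i$ satisfy
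$$P\big(e_i(t+1)=1\big)=\epsilon,\qquad P\big(r_i(t+1)=1\big)=1-e^{-\beta x_i(t)}\tag{3}$$
given the history through $t$. Given that history, the draws $e,r,\xi$ of all players at $t+1$ are mutually independent.

Her payoff is *steady at $t$*, written $H_i(t)=1$, if $|v_i(t)-v_i(t-1)|\le2\eta$. Otherwise $H_i(t)=0$. A *careful* player adopts a trial made at $t$ if and only if she retests it at $t+1$ and her payoff is steady at both $t-1$ and $t+1$. For comparison we also allow *hasty* players, who adopt every trial that they retest. For them we set $H_i\equiv1$.

Let $I_i(t)=1$ if $i$ searches at $t$ and adopts the trial, and $I_i(t)=0$ otherwise. Let $\Pi$ denote projection on $[\zeta,1-\zeta]$. Habits obey
$$b_i(t+2)=\begin{cases}\Pi\big(b_i(t)+\zeta\xi_i(t)\big)&\text{if }I_i(t)=1,\\ b_i(t+1)&\text{otherwise.}\end{cases}\tag{4}$$
Note that $b_i(t+1)=b_i(t)$ whenever $i$ searches or rests at $t$.

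At date 0 everyone rests, with arbitrary habits and aspirations. We set $z_i(0)=0$, $H_i(0)=1$, and $s_i(t)=0$ for $t\le0$.

### 3.2 Perception and Trembles

**(A3: accurate perception)** *One of the following holds.*

*(a) Payoffs are perceived exactly, and $\eta=0$.*

*(b) For some $\lambda>0$, $|\partial_ju_i|\ge\lambda$ whenever $j$ is a neighbour of $i$, and $\eta\le\lambda\epsilon\zeta^2/4$. Perceived payoffs lie in $[0,1]$. Given the history through $t-1$ and all draws $e,r,\xi$ at $t$, the probability that $|z_i(t)|>\eta$ is at most $\epsilon^2\zeta$.*

**(A4: small steps and rare trembles)** *The number $\theta=(\beta\zeta+\epsilon\Delta)/h$ is at most $1/(6L)$.*

We record two consequences of these assumptions. First, $\eta\le\epsilon\zeta$, so the conditional mean of $|z_i(t)|$ is at most $2\epsilon\zeta$. Second, if $j$ is a neighbour of $i$, then for any habit $b_j$, any interior $a_{-j}$ and any number $c$,
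$$P\big(|u_i(b_j+\zeta\xi,a_{-j})-c|\le4\eta\big)\le\epsilon\zeta.\tag{5}$$
In case (a) this probability is zero by (A2). In case (b) it is at most $4\eta/(\lambda\zeta)$. All actions actually played are interior with probability one.

## 4 Preliminary Analysis: Which Experiments Survive

Throughout this section (A1)–(A4) hold, each player is either careful or hasty, and $T\ge1/(\epsilon\zeta^2)$. Let $K=\epsilon nT$ be the expected number of trembles up to $T$, and note that $n\le\zeta^2K$. A sum without indices runs over all players $i$ and dates $t=1,\dots,T$. Constants in $O(\cdot)$ depend only on $L$. We often use the fact that $\zeta$, $\beta\zeta$, $\epsilon$ and $\epsilon\Delta$ are all at most $\theta$.

Put $\sigma_i(t)=s_i(t)+s_i(t-1)+s_i(t-2)$. By (1) and (4),
$$|a_i(t)-b_i(t)|\le\zeta\min\{1,\sigma_i(t)\},\qquad|a_i(t)-a_i(t-1)|\le\zeta\sigma_i(t).\tag{6}$$
For the second inequality, note that the left side is zero if $i$ retests. Otherwise $|a_i(t)-b_i(t)|\le\zeta s_i(t)$, while $|b_i(t)-a_i(t-1)|\le\zeta[s_i(t-1)+s_i(t-2)]$.

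Our first result says that reactions do not feed on themselves. Let $g_i(t)=\alpha_i(t)-u_i(a(t))$, and define
$$S=\sum Es_i(t),\qquad R=\sum Er_i(t),\qquad G=\sum_{t=0}^T\sum_iE|g_i(t)|.$$

**LEMMA 4.1** *$S\le4K$, $R=O(\theta K)$ and $G=O(\zeta K/h)$.*

**Proof.** By (2),
$$g_i(t)=(1-h)g_i(t-1)+hz_i(t-1)-[u_i(a(t))-u_i(a(t-1))].$$
Take absolute values and expectations, and sum. By (A1), (6) and $|g_i(0)|\le1$,
$$hG\le n+2h\zeta K+3L\zeta S\le\zeta(3K+3LS).$$
By (3), $R\le\beta(G+2\zeta K)\le\theta(5K+3LS)$. Now (A4) gives $S\le K+R\le K+\frac56K+\frac12S$. Hence $S\le4K$, and the other two bounds follow. ∎

Let $J_i=N_i$ if $i$ is careful, and $J_i=\{i\}$ if she is hasty. Define
$$Z_i(t)=\prod_{j\in J_i}\big(1-s_j(t+1)\big).$$
The next lemma shows that, with few exceptions, a trial begun in steady conditions is adopted exactly when nobody in $J_i$ searches in the following period.

**LEMMA 4.2** *We have*
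$$\sum E\big|I_i(t)-s_i(t)H_i(t-1)Z_i(t)\big|=O(\theta\zeta K),\qquad\epsilon\sum E[1-H_i(t-1)]=O(\theta K).$$

**Proof.** Hasty players contribute nothing to either sum. Say that a careful player $i$ is *misled at $t$* if either of the following occurs:

(i) nobody in $N_i$ changes action at $t$, yet $H_i(t)=0$;

(ii) some neighbour of $i$ searches at $t$, yet $H_i(t)=1$.

Case (i) requires an error larger than $\eta$ at $t-1$ or $t$. Case (ii) requires either such an error or $|u_i(a(t))-u_i(a(t-1))|\le4\eta$. Take the searching neighbour $j$ with the lowest index, and condition on the earlier history and all draws at $t$ other than $\xi_j(t)$. By (5), the last event then has probability at most $\epsilon\zeta$.

Each search is seen by at most $\Delta$ neighbours. Applying Lemma 4.1 with horizon $T+1$, the expected number of pairs $(i,t)$ with $t\le T+1$ at which $i$ is misled is therefore
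$$O(\epsilon^2\zeta nT+\epsilon\zeta\Delta K)=O(\theta\zeta K).$$

Suppose now that $i$ is misled at neither $t-1$ nor $t+1$. We claim that $I_i(t)=s_i(t)H_i(t-1)Z_i(t)$. We may assume that $s_i(t)=H_i(t-1)=1$, since otherwise both sides vanish. Then no neighbour searched at $t-1$, so everyone in $N_i$ either searches or rests at $t$.

If $Z_i(t)=1$, they all repeat their actions at $t+1$. Thus $i$ retests, $H_i(t+1)=1$, and she adopts the trial. If $Z_i(t)=0$, then either $i$ does not retest, or a neighbour searches and $H_i(t+1)=0$. In both cases she does not adopt. This proves the claim and the first bound.

Finally, unless $i$ is misled at $t-1$, (6) gives $1-H_i(t-1)\le\sum_{j\in N_i}\sigma_j(t-1)$. The second sum is therefore at most $\epsilon[3\Delta S+O(\theta\zeta K)]=O(\theta K)$. ∎

Define
$$F_i=\sum_{j\in J_i}\partial_iu_j .$$
Since the graph is undirected, $F_i=\partial_iW$ for a careful player. For a hasty player $F_i=\partial_iu_i$. In both cases $|F_i|\le L$.

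**LEMMA 4.3** *Let the weights $w_i(t)\in[-1,1]$ be determined by the history through $t-1$. Then*
$$\sum E[w_i(t)\xi_i(t)I_i(t)]=\frac{\epsilon\beta\zeta}{6}\sum E[w_i(t)F_i(b(t))]+O(\theta\beta\zeta K),\tag{7}$$
$$\sum E[w_i(t)\xi_i(t)^2I_i(t)]=\frac{\epsilon}{3}\sum Ew_i(t)+O(\theta K).\tag{8}$$

**Proof.** By Lemma 4.2 we may replace $I_i(t)$ with $s_i(t)H_i(t-1)Z_i(t)$. Fix $i$ and $t$, and drop them from the notation where possible. By (3), the conditional mean of $Z$ given the history through $t$ is
$$(1-\epsilon)^{|J_i|}e^{-\beta X},\qquad\text{where }X=\sum_{j\in J_i}x_j(t).$$

Let $\mathcal G$ be generated by the history through $t-1$ and all draws at $t$ except $\xi=\xi_i(t)$. Put
$$d_j=\alpha_j(t)-u_j\big(b_i(t),a_{-i}(t)\big),\qquad D=\sum_{j\in J_i}|d_j|,\qquad Y=\zeta\sum_{j\in J_i}[-\xi\,\partial_iu_j(b(t))]^+ .$$
The $d_j$ are $\mathcal G$-measurable and independent of $e_i(t)$. Also $0\le Y\le L\zeta$.

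Suppose that $i$ searches. Her trial changes $u_j$ by amounts whose absolute values sum to at most $L\zeta$. By (A1) and (6), these amounts equal $\zeta\xi\,\partial_iu_j(b(t))$ up to errors that sum to at most $L\zeta^2$. Hence
$$\Big|X-\sum_{j\in J_i}d_j^+\Big|\le L\zeta+\sum_{j\in J_i}|z_j|,\qquad|X-Y|\le D+L\zeta^2+\sum_{j\in J_i}|z_j|.\tag{9}$$
Given $\mathcal G$ and $\xi$, the mean of $\sum_{j\in J_i}|z_j|$ is at most $2\epsilon\Delta\zeta\le2\theta\zeta$.

Write $s_i=e_i+r_i(1-e_i)$, and treat the two terms separately.

*Reactions.* The function $x\mapsto e^{-\beta x}$ is $\beta$-Lipschitz on $x\ge0$, and $E\xi=0$. The first inequality in (9) therefore gives $E[\xi Z\mid\mathcal G]=O(\beta\zeta)$ when $i$ searches. So reactions contribute $O(\beta\zeta R)=O(\theta\beta\zeta K)$ to (7). They contribute at most $R=O(\theta K)$ to (8).

*Trembles.* For every real number $c$ we have $E\big[\xi[-\xi c]^+\big]=-c/6$. Thus
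$$E[\xi e^{-\beta Y}\mid\mathcal G]=\frac{\beta\zeta}{6}F_i(b(t))+O(\beta^2\zeta^2).$$
Combine this with the second inequality in (9) and with $(1-\epsilon)^{|J_i|}=1-O(\theta)$. When $e_i(t)=1$, we obtain
$$E[\xi Z\mid\mathcal G]=\frac{\beta\zeta}{6}F_i(b(t))+O(\theta\beta\zeta+\beta D),\qquad E[\xi^2Z\mid\mathcal G]=\frac13+O(\theta+\beta D).$$
The tremble $e_i(t)$ is independent of $w_i(t)$, $H_i(t-1)$, $b(t)$ and $D$, so taking expectations produces a factor $\epsilon$. By the second bound in Lemma 4.2, we may then replace $H_i(t-1)$ with 1 within the stated errors.

It remains to bound the terms in $D$. By (6), $|d_j|\le|g_j(t)|+\|\partial_iu_j\|\,\zeta\sigma_i(t)$. Each $j$ belongs to at most $\Delta$ of the sets $J_i$. So Lemma 4.1 yields
$$\epsilon\beta\sum ED\le\epsilon\beta(\Delta G+3L\zeta S)=O(\theta\beta\zeta K).$$
This is within the error allowed in both (7) and (8). ∎

## 5 Cooperation: General Results

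We first convert the drift (7) into a bound on performance. The argument by squared distances is the standard one for projected gradient methods (Zinkevich 2003).

**LEMMA 5.1** *Assume (A1)–(A4) and $T\ge1/(\epsilon\zeta^2)$. For every $y\in[0,1]^n$,*
$$\frac1{nT}\sum E\big[(y_i-b_i(t))F_i(b(t))\big]\le\frac{15}{\beta}+O(\theta).$$

**Proof.** Replacing $y_i$ with $\Pi(y_i)$ changes the left side by at most $L\zeta$, so assume that $y\in[\zeta,1-\zeta]^n$. Projection cannot increase the distance to $y_i$. By (4),
$$(b_i(t+2)-y_i)^2-(b_i(t+1)-y_i)^2\le I_i(t)\big[2\zeta\xi_i(t)(b_i(t)-y_i)+\zeta^2\big].$$
The left side sums over $i$ and $t$ to at least $-n\ge-\zeta^2K$. Apply (7) with $w_i(t)=b_i(t)-y_i$, and use $\sum EI_i(t)\le S\le4K$. This gives
$$\frac{\epsilon\beta\zeta^2}{3}\sum E\big[(y_i-b_i(t))F_i(b(t))\big]\le5\zeta^2K+O(\theta\beta\zeta^2K).$$
Divide by $\beta\zeta^2K/3$. ∎

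**THEOREM 5.1** *Assume (A1)–(A4). Suppose that all players are careful and that $W$ is concave. There is a constant $C$, depending only on $L$, such that for all initial habits and aspirations and every $T\ge1/(\epsilon\zeta^2)$,*
$$\frac1T\sum_{t=1}^T\frac{W^*-EW(a(t))}{n}\le C\Big(\frac1\beta+\theta\Big).\tag{10}$$
*In particular, for $0<\delta\le1/(12L)$, the parameters*
$$\beta=1/\delta,\qquad\zeta=h\delta^2,\qquad\epsilon=h\delta/\Delta\tag{11}$$
*satisfy (A4), and the loss per head is at most $3C\delta$ for every $T\ge\Delta/(h^3\delta^5)$.*

**Proof.** Here $F=\nabla W$. Apply Lemma 5.1 to a maximizer $y$ of $W$. Concavity gives $W^*-W(b)\le(y-b)\cdot\nabla W(b)$. By (A1) and (6), $|W(a(t))-W(b(t))|\le nL\zeta$. This proves (10). Under (11), $\theta=2\delta$ and $1/(\epsilon\zeta^2)=\Delta/(h^3\delta^5)$. ∎

Only the sum of payoffs has to be concave, and the number of players enters only through $\Delta$. Aspirations are consistent with experience: by Lemma 4.1, the mean absolute gap between aspirations and current payoffs is $O(\epsilon\zeta/h)$.

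The equal weights in $W$ reflect equal sensitivities. With exact perception, a player who has sensitivity $\gamma_i\beta$, where $0<\gamma_i\le1$, behaves like one who has sensitivity $\beta$ and payoff $\gamma_iu_i$. The theorem then applies to $\sum_i\gamma_iu_i$, if that sum is concave. Those who are more easily upset count for more.

The next result shows what the test of steadiness contributes.

**THEOREM 5.2** *Assume (A1)–(A4). Suppose that all players are hasty and that each $u_i$ is concave in $a_i$. There is a constant $C$, depending only on $L$, such that for every $y\in[0,1]^n$ and $T\ge1/(\epsilon\zeta^2)$,*
$$\frac1{nT}\sum E\big[u_i(y_i,a_{-i}(t))-u_i(a(t))\big]\le C\Big(\frac1\beta+\theta\Big).$$

**Proof.** Here $F_i=\partial_iu_i$, so $u_i(y_i,b_{-i})-u_i(b)\le(y_i-b_i)F_i(b)$. Apply Lemma 5.1. By (A1) and (6), passing from $b(t)$ to $a(t)$ changes the average by at most $2L\zeta$. ∎

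Thus hasty players, on average, have almost no regret. In a social dilemma they free ride.

We now drop concavity and describe the long run distribution of play.

**THEOREM 5.3** *Fix a game satisfying (A1) and (A2), fix $\beta$ and $h$, and let all players be careful. Take any sequence of parameters, horizons and initial conditions satisfying (A3), along which $\zeta\to0$, $\epsilon\to0$ and $\epsilon\zeta^2T\to\infty$. Then the expected empirical distribution of $a(1),\dots,a(T)$ converges weakly to the distribution with density*
$$\frac{e^{\beta W(a)}}{\int_{[0,1]^n}e^{\beta W}}.$$
*Under this distribution the expected loss per head, $(W^*-EW)/n$, is at most $(1+\log(\beta L))/\beta$.*

**Proof.** Along the sequence $\theta\to0$, so the results of Section 4 eventually apply. In this proof constants may also depend on $n$, $\beta$ and the test function. By (6), it suffices to study the empirical distribution of habits. Let $\mu$ be one of its weak limit points.

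*Step 1: the boundary has no mass.* Fix $\omega\in(0,\frac14)$. Let $\phi'$ be the piecewise linear function with values $0,1,-1,0$ at $0,\omega,1-\omega,1$, and let $\phi$ be its integral. Then $\phi''=1/\omega$ within distance $\omega$ of $\{0,1\}$, and $\phi''\ge-4$ elsewhere. Let $\chi$ indicate the points at distance less than $\omega/2$ from $\{0,1\}$. If $\zeta\le\omega/2$, projection does not reduce $\phi$, so
$$\phi(\Pi(b+\zeta\xi))-\phi(b)\ge\zeta\xi\phi'(b)+\frac{\zeta^2\xi^2}{2}\Big(\frac{\chi(b)}{\omega}-4\Big).$$
Apply this to each adopted trial and sum. The left side telescopes to at most $n\le\zeta^2K$. By (7) and Lemma 4.1,
$$\sum E[\chi(b_i(t))\xi_i(t)^2I_i(t)]=O(\omega K).$$
Then (8) gives $(nT)^{-1}\sum E\chi(b_i(t))=O(\omega+\theta)$, with a constant independent of $\omega$. As $\omega$ is arbitrary, $\mu$ gives no mass to the boundary of the cube. Moreover, habits spend a vanishing fraction of time within $2\zeta$ of $\{0,1\}$.

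*Step 2: an equation for $\mu$.* Let $f$ be smooth on the cube, with $\partial_if=0$ whenever $a_i\in\{0,1\}$. Put $m_i=b_i(t+2)-b_i(t+1)$, so that $|m_i|\le\zeta s_i(t)$. By Taylor's theorem,
$$f(b(t+2))-f(b(t+1))=\sum_i\Big[m_i\,\partial_if(b(t))+\tfrac12m_i^2\,\partial_i^2f(b(t))\Big]+\text{error}.$$
The error is bounded by a constant times
$$\sum_is_i(t)\Big[\zeta^3+\zeta^2\sum_ls_l(t-1)+\zeta^2\sum_{l\ne i}s_l(t)\Big].$$
Now $s_i(t)\le e_i(t)+r_i(t)$, and $e_i(t)$ is independent of the expression in brackets. So the expected errors sum over $t$ to $O(\zeta^3S+\zeta^2\epsilon S+\zeta^2R)=o(\zeta^2K)$.

Next replace $m_i$ with $\zeta\xi_i(t)I_i(t)$. The two differ only if $b_i(t)$ is within $2\zeta$ of $\{0,1\}$. There $\partial_if=O(\zeta)$, so the change is $O(\zeta^2)$ per trial. By Step 1 and the bound on $R$, the expected number of such trials is $o(K)$.

Sum over $t$. The left side stays bounded, while $\zeta^2K\to\infty$. Dividing by $\epsilon\zeta^2T/6$ and using (7) and (8), we find
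$$\int\big(\nabla^2f+\beta\,\nabla W\cdot\nabla f\big)\,d\mu=0,\tag{12}$$
where $\nabla^2$ is the Laplacian.

*Step 3: the equation has one solution.* The following regularity argument is standard. Extend $\mu$ and $V=\beta W$ by reflection to the torus $\mathbb R^n/(2\mathbb Z)^n$, and normalize $\mu$. Then $V$ is Lipschitz, say with constant $\Lambda>0$. It is continuously differentiable off the reflecting walls, which have no $\mu$-mass.

Averaging a smooth function on the torus over all reflections gives a function admissible in (12). Hence $\nabla^2\mu=\operatorname{div}(\mu\nabla V)$ in the sense of distributions.

Let $p$ be the convolution of $\mu$ with a smooth probability kernel. Then $\nabla^2p=\operatorname{div}Q$ for a vector field with $|Q|\le\Lambda p$. Multiplying by $p$ and integrating gives $\|\nabla p\|_2\le\Lambda\|p\|_2$. The Fourier coefficients of a probability density are uniformly bounded. Separating frequencies below and above $2\Lambda$, we get
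$$\|p\|_2^2\le c+\frac{\|\nabla p\|_2^2}{4\Lambda^2}\le c+\frac14\|p\|_2^2,$$
where $c$ does not depend on the kernel. Letting the kernel shrink shows that $\mu$ itself has a density $p$ in the Sobolev space $H^1$.

It follows that $\int(\nabla p-p\nabla V)\cdot\nabla f=0$ for all $f\in H^1$. Taking $f=pe^{-V}$ gives $\int e^V|\nabla f|^2=0$. So $p$ is proportional to $e^V$, which proves convergence.

*Step 4: the loss.* A maximizer of $W$ lies in some subcube of side $1/(\beta L)$, on which $W\ge W^*-n/\beta$. Thus
$$\log\int e^{\beta W}\ge\beta W^*-n-n\log(\beta L).$$
The relative entropy of the limit distribution with respect to the uniform one is $\beta EW-\log\int e^{\beta W}$. Since it is nonnegative, the bound follows. ∎

In BMR several long run outcomes can coexist, including inefficient ones. Here the limit is unique, and it is nearly efficient when $\beta$ is large.

Theorem 5.3 gives no rate. A familiar hidden-target construction shows that, without concavity, no rule can be fast in all games.

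**THEOREM 5.4** *For each $n$ there is a finite family of games, satisfying (A1) with $L=72$ and (A2), with the following property. For any procedure that chooses profiles on the basis of past profiles and payoffs, and any $T$, the expected average loss per head over $T$ periods is at least $\frac12(1-Te^{-n/8})$ in some game of the family.*

**Proof.** For $c\in\{-1,1\}^n$, give every player the payoff
$$\tfrac34\big([2q_c(a)-1]^+\big)^3+\tfrac1{4n}\sum_la_l,\qquad\text{where }q_c(a)=\tfrac1n\sum_lc_l(2a_l-1).$$
Differentiation gives (A1). In each variable the payoff is piecewise a nonconstant polynomial, which gives (A2) on the complete graph.

The best payoff is at least $\frac34$. When $q_c\le\frac12$, the payoff is at most $\frac14$ and does not depend on $c$. Draw $c$ uniformly. For fixed $a$, Hoeffding's inequality gives $P(q_c(a)>\frac12)\le e^{-n/8}$. Until the procedure finds such a profile, it behaves as it would in the game with the first term deleted. So it finds one within $T$ periods with probability at most $Te^{-n/8}$. Otherwise it loses at least $\frac12$ per head in every period. ∎

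## 6 Some Examples

Consider first the $n$-person Prisoners' Dilemma with two actions. Each player cooperates ($a_i=1$) or defects ($a_i=0$), and earns
$$u_i(a)=(1-\kappa)\frac1n\sum_ja_j+\kappa(1-a_i),\qquad\frac{1-\kappa}{n}<\kappa<\frac12 .$$
Defection is strictly dominant, and universal cooperation maximizes $W$. For fixed $\kappa$, any Pareto improvement on universal defection needs a positive fraction of the group to cooperate, while each player's effect on any other is of order $1/n$. Both of BMR's obstacles are present.

To apply the rule, let a period be a block of $m$ plays. In each play of block $t$, player $i$ cooperates independently with probability $a_i(t)$. She perceives her average payoff over the block.

**THEOREM 6.1** *Fix $h\in(0,1]$ and $0<\delta\le1/12$, and use the parameters (11) with $\Delta=n$. There are a tolerance $\eta$ and a block length $m$ of order $n^4\log n$ such that the following hold over any $T\ge n/(h^3\delta^5)$ initial blocks, with $C$ an absolute constant.*

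*(i) If all players are careful, the expected frequency of defection is at most $C\delta/(1-2\kappa)$.*

*(ii) If all players are hasty, the expected frequency of cooperation is at most $C\delta/\big(\kappa-(1-\kappa)/n\big)$.*

**Proof.** Expected payoffs are given by the same linear formula, so (A1) holds with $L=1$ and (A2) holds. Take $\lambda=1/(2n)$ and $\eta=\lambda\epsilon\zeta^2/4$, which is of order $n^{-2}$. By Hoeffding's inequality, (A3)(b) holds once $2e^{-2m\eta^2}\le\epsilon^2\zeta$, and this is achieved with $m$ of order $n^4\log n$.

Since $W^*-W(a)=(1-2\kappa)\sum_i(1-a_i)$, part (i) follows from Theorem 5.1. Part (ii) is Theorem 5.2 with $y=0$. ∎

For fixed $\delta$ and $h$, cooperation therefore takes $O(n^5\log n)$ plays. If contributions are divisible and payoffs are perceived exactly, no blocks are needed and $O(n)$ plays suffice.

Next consider a Cournot oligopoly with exact perception. Firm $i$ earns $a_iP(\bar a)-c_i(a_i)$, where $\bar a$ is average output, and all profits are rescaled into $[0,1]$ by a common affine map. Suppose that $P'<0$, that $\bar aP(\bar a)$ is concave, that costs are convex, and that $P$ and the $c_i$ are twice continuously differentiable with bounds independent of $n$. Then (A1) holds uniformly in $n$, (A2) holds, and total profit is concave. With the parameters (11), careful firms approach maximal joint profit per firm in a time linear in their number. This holds however their costs differ, although no firm observes a rival.

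Finally, consider local public goods on a network, again with exact perception. Let $u_i(a)=B_i\big(\sum_{j\in N_i}a_j\big)-c_i(a_i)$, with $B_i$ strictly increasing and concave, and $c_i$ convex. If degrees and the first two derivatives are bounded, the parameters and the time in Theorem 5.1 can be chosen once for all such networks, whatever their size.

## 7 Conclusion

Large numbers need not defeat satisficers. If players remember their habits and distrust experiments made in unsettled times, the reactions of those they harm lead them to weigh the social effects of their actions. In the class of games studied here, this yields approximate utilitarian efficiency in the long run, and yields it quickly when total payoff is concave.

Three qualifications should be kept in mind.

(1) Trembles must be rare relative to $1/\Delta$, and players must be able to notice the search of a single neighbour. Neither is possible in an anonymous continuum, so we do not contradict BMR's view that play there is Nash. What we show is that, for finite groups, the demands on time and perception can grow polynomially.

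(2) Careful behaviour is not a best response, and the utilitarian optimum need not be individually rational. On the vulnerability of welfare-maximizing learning to a deviant, see Shah and Marden (2026).

(3) Aspirations may adjust slowly, but (A4) requires them to adjust faster than trembles arrive in a neighbourhood. BMR's equilibrium concept, which holds aspirations fixed, corresponds to the opposite order of limits.

Two questions seem especially worth pursuing. The first is how much cooperation survives when only some neighbours can be noticed, or when externalities run in one direction. The second is whether carefulness itself would survive if learning rules were subject to selection.
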